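# Which Asynchronous Events Can Every Adaptive Network Tolerate? A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed showed that random combination weights affect the steady-state error of a diffusion network through the Perron eigenvector of their second-moment matrix. We ask which kinds of local randomness keep this error within a constant factor of its synchronous value on every topology. For agents that draw their weights independently from a common law, we give a complete answer. There are exactly three classes of laws. Over all directed networks with $N$ agents, the worst error ratio is bounded, of order $\sqrt N$, or exponential in $N$, and the guaranteed benefit of cooperation is accordingly of order $N$, $\sqrt N$, or $1$. In the first class we find the sharp constant. With positive self-weights, links that fail jointly at a receiver belong to the first class. The same links failing independently belong to the third, however rarely they fail. The upper bounds rest on an inequality for the increments of an arbitrary Markov chain. For linear recursions with sleeping agents, the same method gives a comparison that needs no small step-size assumption.

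## I. Introduction

In [1]–[3], Zhao and Sayed analyzed diffusion adaptation with random step-sizes and a random combination matrix $\boldsymbol A_i$. In their expression for the steady-state mean-square-deviation (MSD), the gradient noise of agent $k$ carries a weight $p_{k,k}$, taken from the Perron eigenvector of $\mathbb E[\boldsymbol A_i\otimes\boldsymbol A_i]$. In the synchronous network with matrix $\mathbb E\boldsymbol A_i$, the weight is $\bar p_k^2$, where $\bar p$ is the Perron eigenvector of that matrix. The cost of random combination is therefore described by the ratios

$$u_k\triangleq p_{k,k}/\bar p_k^2. \tag{1}$$

It is shown in [3] that the MSD increases by an amount of the order of the step-size. Since the MSD itself has this order, the relative loss is left undetermined. We consider three questions:

- For which asynchronous events are the ratios (1) bounded, whatever the size and topology of the network?
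- How fast can they grow for the remaining events?
- Can the loss be removed by tuning the step-sizes?

The answers depend on whether the randomness changes the *proportions* among the weights that an agent gives to its neighbors. Let $\boldsymbol\xi$ be the total weight on the neighbors, and let $\theta=\mathrm{Var}\,\boldsymbol\xi/[\mathbb E\boldsymbol\xi(1-\mathbb E\boldsymbol\xi)]\in[0,1]$. Theorem 2 establishes the following worst cases over networks with $N$ agents.

| Law of the weights | Asynchronous MSD / synchronous MSD | Gain over one agent, with the best step-sizes |
|---|---|---|
| Fixed proportions, $\theta<1$ | $1/(1-\theta)-o(1)$ | $(1-\theta+o(1))N$ |
| Fixed proportions, $\theta=1$ | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |
| Random proportions | $e^{\Theta(N)}$ | $\Theta(1)$ |

For every synchronous network, the gain in the last column equals $N$.

The same eigenvector gives the variance of a random consensus value [4], and the closest earlier results come from that literature. Spectral bounds appear in [5], and tight estimates for regular graphs in [6]. Frasca and Hendrickx [7, Theorems 1 and 5(b)] treat independent agents whose self-weights are at least $\delta$, with a *doubly stochastic* mean matrix. Their results give $u_k\le1/\delta$ whether or not the proportions are random, so the distinction above does not show in their setting. Elboim, Peres, and Peretz [8, Corollary 2.7] allow an arbitrary matrix with self-weights at least $\delta$, with agents activated by Poisson clocks. Their result gives

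$$u_k\le 1+\frac{\max_\ell\bar p_\ell}{\delta\,\bar p_k}. \tag{2}$$

The right side can be exponential in $N$. Corollary 1 replaces it by $1/\delta$.

Two ideas in the analysis are borrowed. Studying second moments through the collisions of two random walks is classical [9] and is also used in [6], [8]. The growth in the third class comes from the mechanism that makes atypical paths of a random walk sensitive to a space-time random environment [10]. To our knowledge, the inequalities of Section III and the classification are new. The longer proofs are in the appendices.

*Notation*: Random quantities are in boldface. The vector of ones is $\mathbb 1$, the $k$-th basis vector is $e_k$, and $\rho(\cdot)$ is the spectral radius. Inequalities and absolute values for matrices and vectors are entrywise. We write $S^n_{xz}$ for the $(x,z)$ entry of $S^n$.

## II. The Price of Asynchrony

### A. Network Model

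We consider $N\ge2$ agents running the recursion

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\boldsymbol\mu_k(i)\widehat{\nabla J_k}(\boldsymbol w_{k,i-1}),\qquad \boldsymbol w_{k,i}=\sum_\ell\boldsymbol a_{\ell k}(i)\boldsymbol\psi_{\ell,i}. \tag{3}$$

The matrices $\boldsymbol A_i=[\boldsymbol a_{\ell k}(i)]$ are independent copies of a nonnegative matrix $\boldsymbol A$ whose columns sum to one. They are independent of the step-sizes.

**Assumption 1 (Independent agents).** The columns of $\boldsymbol A$ are independent, and at least one of them is not almost surely a basis vector. The mean $\bar A=[\bar a_{\ell k}]$ is irreducible and has a positive diagonal.

Under this assumption $\mathbb E[\boldsymbol A\otimes\boldsymbol A]$ is primitive (see Appendix A). Hence there are unique positive solutions $\bar p$ and $P_p=[p_{\ell,k}]$ of

$$\bar A\bar p=\bar p,\quad \mathbb 1^{\mathsf T}\bar p=1,\qquad \mathbb E[\boldsymbol AP_p\boldsymbol A^{\mathsf T}]=P_p,\quad \mathbb 1^{\mathsf T}P_p\mathbb 1=1, \tag{4}$$

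and $P_p\mathbb 1=\bar p$.

Suppose the costs are strongly convex with a common minimizer, and that the smoothness and gradient noise conditions of [2] hold. Corollary 2 of [2] states that, as the step-size scale $\nu$ tends to zero, every agent has

$$\mathrm{MSD}=\tfrac14\mathrm{Tr}(H^{-1}R)+O(\nu^{1+\gamma_o}) \tag{5}$$

for some $\gamma_o>0$, where

$$H=\sum_k\bar p_k\,\mathbb E[\boldsymbol\mu_k]\,H_k,\qquad R=\sum_kp_{k,k}\,\mathbb E[\boldsymbol\mu_k^2]\,R_k.$$

Here $H_k$ and $R_k$ are the Hessian and the noise covariance of agent $k$ at the minimizer. To first order, the convergence rate depends only on $H$. We use (5) to interpret our results, but no proof depends on it.

### B. Price and Gain

**Definition 1 (Price and gain).** The *price* and the *gain* of a network are

$$\Pi\triangleq\max_ku_k,\qquad G\triangleq\sum_k\frac1{u_k}. \tag{6}$$

Replacing $\boldsymbol A_i$ by $\bar A$ leaves $H$ unchanged and turns $p_{k,k}$ into $\bar p_k^2$. The ratio of the two leading terms in (5) is an average of the $u_k$, with weights proportional to $\bar p_k^2\,\mathbb E[\boldsymbol\mu_k^2]\,\mathrm{Tr}(H^{-1}R_k)$. Thus $\Pi$ is the supremum of this ratio over noise profiles.

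To interpret $G$, let all agents have the same $H_k$ and $R_k$. Fix the convergence rate by requiring $\sum_k\bar p_k\mathbb E\boldsymbol\mu_k=\mu$, and put $x_k=\bar p_k\mathbb E\boldsymbol\mu_k/\mu$. The leading term in (5) is at least

$$\frac\mu4\mathrm{Tr}(H_1^{-1}R_1)\sum_ku_kx_k^2,$$

with equality for deterministic step-sizes. The minimum of the last sum subject to $\sum_kx_k=1$ is $1/G$. So $G$ is the largest factor by which the network can outperform a single agent that converges at the same rate.

### C. A Renewal Equation

Introduce the matrices

$$\boldsymbol T_{yk}\triangleq\boldsymbol a_{yk}\,\bar p_k/\bar p_y,\qquad T\triangleq\mathbb E\boldsymbol T.$$

The matrix $T$ is row-stochastic and primitive, and $\bar p^{\mathsf T}T=\bar p^{\mathsf T}$. In particular,

$$T^n_{yk}\le\bar p_k/\bar p_y\qquad(n\ge0). \tag{7}$$

**Lemma 1 (Renewal equation).** The vector $u=(u_k)$ satisfies

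$$u=\mathbb 1+\mathcal Ku,\qquad \mathcal K(y,k)\triangleq\sum_{n\ge0}\mathrm{Var}\big([T^n\boldsymbol T]_{yk}\big). \tag{8}$$

Moreover, $1\le u_k\le1/\bar p_k$.

*Proof:* See Appendix A. ∎

**Definition 2 (Proportional agent).** Let $\boldsymbol\xi_k=1-\boldsymbol a_{kk}$ and $m_k=\mathbb E\boldsymbol\xi_k\in(0,1)$. Agent $k$ is *proportional* if $\boldsymbol a_{\ell k}=\boldsymbol\xi_k\bar a_{\ell k}/m_k$ almost surely for all $\ell\ne k$. We set

$$\theta_k\triangleq\frac{\mathrm{Var}\,\boldsymbol\xi_k}{m_k(1-m_k)}\in[0,1].$$

Note that $\theta_k=1$ exactly when $\boldsymbol\xi_k$ takes only the values $0$ and $1$.

For a proportional agent, $\boldsymbol Te_k=e_k-(\boldsymbol\xi_k/m_k)(I-T)e_k$ and $T_{kk}=1-m_k$. Therefore

$$\mathcal K(y,k)=\frac{\theta_k}{m_k}\,T_{kk}\,K_T(y,k),\qquad\text{where}\quad K_S(x,z)\triangleq\sum_{n\ge0}\big(S^n_{xz}-S^{n+1}_{xz}\big)^2. \tag{9}$$

## III. Increments of a Markov Chain

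To use (9), we need to bound the row sums of $K_T$. These are sums of squares with no stationary weights, and $T$ need not be a contraction in the unweighted Euclidean norm. We use a maximum principle instead.

**Lemma 2 (Comparison principle).** Let $S\ge0$ be a square matrix with $\rho(S)<1$. Suppose that a matrix $V\ge0$ and a vector $f\ge0$ satisfy

$$V\ge\mathrm{diag}(f)+SV^{\mathsf T}. \tag{10}$$

Put $v_x=V_{xx}$, $D=\mathrm{diag}(S_{xx}v_x)$, and $F=(I-S)\sum_{n\ge0}S^nD(S^n)^{\mathsf T}$. Then $2|F|\le V$, and for every $x$,

$$\sum_zK_S(x,z)S_{zz}v_z=2F_{xx}-S_{xx}v_x\le(1-S_{xx})v_x-\frac{f_x}{1+S_{xx}}. \tag{11}$$

*Proof:* See Appendix B. ∎

We will use two choices of $V$. If the row sums of $S$ are at most one, we may take $V=\mathbb 1\mathbb 1^{\mathsf T}$ and $f=0$. For any $f\ge0$, we may take

$$V=(I+S)\sum_{n\ge0}S^n\,\mathrm{diag}(f)\,(S^n)^{\mathsf T}, \tag{12}$$

which satisfies (10) with equality. Its diagonal is $v_x=\sum_{n,z}f_zS^n_{xz}(S^n_{xz}+S^{n+1}_{xz})$, so

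$$\big(1+\min_zS_{zz}\big)g_x\le v_x\le2g_x,\qquad g_x\triangleq\sum_{n\ge0}\sum_zf_z(S^n_{xz})^2. \tag{13}$$

**Lemma 3 (Increment inequality).** Let $T$ be any row-stochastic matrix, let $\pi_0$ be a probability row vector, and let $\pi_n=\pi_0T^n$. Then

$$\sum_{n\ge0}\sum_zT_{zz}\big(\pi_{n+1}(z)-\pi_n(z)\big)^2\le\tfrac12\|\pi_1-\pi_0\|_1. \tag{14}$$

In particular, $\sum_zK_T(x,z)T_{zz}\le1-T_{xx}$ for every $x$.

*Proof:* Apply Lemma 2 with $S=\lambda T$, $0<\lambda<1$, $V=\mathbb 1\mathbb 1^{\mathsf T}$, and $f=0$. All entries of $F$ lie in $[-\frac12,\frac12]$. Hence

$$\sum_{n,z}S_{zz}[\pi_0S^n(I-S)]_z^2=\pi_0F\,[\pi_0(I-S)]^{\mathsf T}\le\tfrac12\|\pi_0(I-S)\|_1.$$

Let $\lambda\uparrow1$ and use Fatou's lemma. The last claim is the case $\pi_0=e_x^{\mathsf T}$. ∎

Thus the total variation of the first step controls the weighted squared increments of all steps together. No reversibility or mixing condition is needed.

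## IV. Steady-State Performance

### A. Proportional Agents

The first result allows the agents to have different degrees, weights, and activity levels.

**Theorem 1 (Topology-free bound).** Let Assumption 1 hold. If every agent is proportional with $\theta_k<1$, then

$$1\le u_k\le1+m_k\max_\ell\frac{\theta_\ell}{m_\ell(1-\theta_\ell)}\qquad\text{for all }k. \tag{15}$$

*Proof:* Let $t=\max_\ell\theta_\ell u_\ell/m_\ell$. By (8), (9), and Lemma 3,

$$u_k\le1+t\sum_zK_T(k,z)T_{zz}\le1+tm_k.$$

At an index $\ell$ attaining the maximum, this gives $t\le\theta_\ell/m_\ell+\theta_\ell t$. Solving for $t$ proves (15). ∎

**Corollary 1 (Receiver outages).** Let $A$ be irreducible and left-stochastic, with $\delta=\min_ka_{kk}>0$. Suppose each agent independently uses its column of $A$ with probability $q>0$, and otherwise keeps its own value. Then

$$\Pi\le1+(1-q)\frac{1-\delta}\delta\le\frac1\delta,\qquad G\ge\delta N. \tag{16}$$

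*Proof:* Here $m_k=q(1-a_{kk})$ and $\theta_k/[m_k(1-\theta_k)]=(1-q)/(qa_{kk})$. Apply (15) and $G\ge N/\Pi$. ∎

The vector $\bar p$ does not depend on $q$. As $q\to0$, the matrix $(\mathbb E[\boldsymbol A\otimes\boldsymbol A]-I)/q$ converges to the irreducible generator that governs second moments under Poisson clocks. The matrix $P_p$ therefore converges to its Poisson counterpart, and $u_k\le1/\delta$ holds in the setting of (2) as well.

### B. Classification of Local Rules

**Definition 3 (Local rule).** A *local rule* with $d\ge2$ ports is a random probability vector $(\boldsymbol a_0,\dots,\boldsymbol a_d)$ that has positive means $\bar a_0,\dots,\bar a_d$ and is not almost surely a basis vector.

A network *uses* the rule if it is strongly connected and each agent listens to $d$ distinct other agents, one at each port. At every iteration each agent draws an independent copy of the rule. It gives weight $\boldsymbol a_0$ to itself and weight $\boldsymbol a_j$ to the neighbor at port $j$.

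Such networks satisfy Assumption 1. Proportionality and the value of $\theta$ depend only on the rule. Let $\Pi_N$ be the largest price, and $G_N$ the smallest gain, among the networks with $N$ agents that use it.

**Theorem 2 (Trichotomy).** Every local rule falls into one of the following cases as $N\to\infty$. The implied constants depend only on the rule.

(a) If the rule is proportional and $\theta<1$, then $\Pi_N\le1/(1-\theta)$ and $G_N\ge(1-\theta)N$. Moreover,

$$\Pi_N\to\frac1{1-\theta},\qquad \frac{G_N}N\to1-\theta.$$

(b) If the rule is proportional and $\theta=1$, then

$$\Pi_N=\Theta(\sqrt N),\qquad G_N=\Theta(\sqrt N).$$

(c) If the rule is not proportional, then

$$\Pi_N=e^{\Theta(N)},\qquad G_N=\Theta(1).$$

*Proof:* Appendix C proves the bounds that hold for all networks. Appendix D constructs networks that attain them. ∎

As an illustration, take positive nominal weights $\omega_0,\dots,\omega_d$. Let each link fail with probability $\eta\in(0,1)$, and add the weight of a failed link to the self-weight. If the $d$ links of an agent fail together, case (a) applies and

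$$\Pi_N\le1+\eta(1-\omega_0)/\omega_0.$$

If they fail independently, case (c) applies for every $\eta$. Yet the two models have the same mean matrix and, to first order, the same convergence rate. Joint failures with $\omega_0=0$ give case (b), and averaging with one randomly chosen neighbor gives case (c).

The theorem also suggests a remedy for independent failures. Suppose each agent discards all of its packets whenever one is missing. The rule becomes proportional, $\bar p$ is unchanged, and $G\ge\omega_0N$ on every topology. Discarding correctly received data can therefore reduce the leading term of the MSD by a factor of order $N$, even when the step-sizes are optimized in both cases.

These MSD statements concern the leading term in (5), so the step-sizes tend to zero before $N$ grows. The extremal networks mix at a rate independent of $N$, but they are directed and their Perron entries span an exponential range. Some imbalance is necessary when self-weights are bounded below, since [7] then excludes unbounded prices for doubly stochastic $\bar A$.

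### C. Step-Sizes That Are Not Small

For linear recursions, Lemma 2 gives a comparison with no remainder term. Let $B\ge0$ satisfy $\rho(B)<1$. Let $\boldsymbol\epsilon_i$ be i.i.d. zero-mean vectors with covariance $\mathrm{diag}(\sigma_k^2)$. From a deterministic initial state, run

$$\boldsymbol x_{k,i}=\begin{cases}[B\boldsymbol x_{i-1}+\boldsymbol\epsilon_i]_k&\text{with probability }q,\\ \boldsymbol x_{k,i-1}&\text{otherwise.}\end{cases} \tag{17}$$

The choices are independent over agents and time, and independent of the noise. Recursions of this type also arise in asynchronous graph filtering [11].

**Theorem 3 (Sleeping agents).** Suppose $\delta=\min_kB_{kk}>0$. For every $q\in(0,1]$ and every $k$, the limit $\mathrm{MSD}_k(q)=\lim_i\mathbb E\boldsymbol x_{k,i}^2$ exists and

$$\mathrm{MSD}_k(q)\le\mathrm{MSD}_k(1)/\delta. \tag{18}$$

*Proof:* See Appendix E. ∎

For scalar quadratic costs with curvatures $h_k$, a common minimizer, and additive noise, (17) is the error recursion of combine-then-adapt diffusion in which a sleeping agent neither combines nor adapts. In that case $B=\mathrm{diag}(1-\mu_kh_k)A^{\mathsf T}$. If the self-weights are positive, (18) holds on every topology and for all step-sizes with $0<\mu_kh_k<1$.

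## V. Conclusion

A local rule has a bounded price on all networks if, and only if, it keeps the proportions among neighbors fixed and sometimes mixes an agent's own value with theirs. Without the second property the worst price is of order $\sqrt N$. Without the first it is exponential, and on some networks no choice of step-sizes gives more than a bounded benefit from cooperation. The analysis uses independence across agents in (8), and it does not classify events that are correlated between receivers.

## Appendix A: Primitiveness and Proof of Lemma 1

The transpose of $\mathbb E[\boldsymbol A\otimes\boldsymbol A]$ is the transition matrix of two walkers. By Assumption 1, they move independently when they are apart, and either one may stay in place. Hence they can meet from any initial state, and can then travel together to any agent. They can separate, in either order, at an agent whose column is not almost surely a basis vector.

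Once they are apart, any occupied position can be exchanged for any unoccupied one. To do this, move a walker along a simple path between the two positions. If the other walker is on that path, first move it to the target, and then move the first walker into its place. All states therefore communicate. Every state has a self-loop, so the matrix is primitive.

Now let $U_{\ell k}=p_{\ell,k}/(\bar p_\ell\bar p_k)$. By (4) and the independence of the columns,

$$U=\mathbb E[\boldsymbol TU\boldsymbol T^{\mathsf T}]=TUT^{\mathsf T}+\sum_ku_k\,\mathrm{Cov}(\boldsymbol Te_k).$$

Since $T^n\to\mathbb 1\bar p^{\mathsf T}$ and $\bar p^{\mathsf T}U\bar p=1$, iteration gives

$$U=\mathbb 1\mathbb 1^{\mathsf T}+\sum_{n\ge0}\sum_ku_k\,\mathrm{Cov}(T^n\boldsymbol Te_k).$$

The diagonal of this identity is (8), and it implies $u_k\ge1$. Finally, $p_{k,k}\le[P_p\mathbb 1]_k=\bar p_k$. ∎

## Appendix B: Proof of Lemma 2

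The matrix $Y=\sum_nS^nD(S^n)^{\mathsf T}$ is symmetric and satisfies $Y-SYS^{\mathsf T}=D$. Since $F=Y-SY$, we get

$$F+SF^{\mathsf T}=D. \tag{19}$$

Consequently,

$$(I-S)Y(I-S)^{\mathsf T}=F-FS^{\mathsf T}=F+F^{\mathsf T}-D.$$

The diagonal of this identity is the equality in (11).

Entry by entry, (19) reads

$$F_{xy}=-\sum_zS_{xz}F_{yz}\quad(x\ne y),\qquad (1+S_{xx})F_{xx}=S_{xx}v_x-\sum_{z\ne x}S_{xz}F_{xz}. \tag{20}$$

Likewise, (10) reads

$$V_{xy}\ge\sum_zS_{xz}V_{yz}\quad(x\ne y),\qquad (1-S_{xx})v_x\ge f_x+\sum_{z\ne x}S_{xz}V_{xz}.$$

Let $\Delta=V-2|F|$. Taking absolute values in (20) and subtracting gives

$$\Delta_{xy}\ge\sum_zS_{xz}\Delta_{yz}\quad(x\ne y),\qquad (1+S_{xx})\Delta_{xx}\ge f_x+\sum_{z\ne x}S_{xz}\Delta_{xz}. \tag{21}$$

The negative part $\Delta^-=\max(-\Delta,0)$ thus satisfies $\Delta^-\le S(\Delta^-)^{\mathsf T}$. Iterating yields $\Delta^-\le S^n\Delta^-(S^n)^{\mathsf T}\to0$, so $\Delta\ge0$.

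The second inequality in (21) now gives $v_x-2F_{xx}\ge\Delta_{xx}\ge f_x/(1+S_{xx})$. This is the inequality in (11). ∎

## Appendix C: Proof of Theorem 2, Universal Bounds

In this appendix and the next, $c$ and $C$ are positive constants that depend only on the rule and may change from line to line. We take $N$ large and write

$$\alpha=\bar a_0,\qquad m=1-\alpha,\qquad b_n(j)=\binom njm^j\alpha^{n-j},$$

with $b_n(j)=0$ outside $0\le j\le n$. The sequence $b_n$ is unimodal and $\max_jb_n(j)\le C/\sqrt{n+1}$.

In case (a), the bounds follow from Theorem 1 and $G\ge N/\Pi$.

In case (c), Lemma 1 gives $G\ge\sum_k\bar p_k=1$ and $\Pi\le1/\min_k\bar p_k$. Following a path from an agent with $\bar p_k\ge1/N$ shows that $\min_k\bar p_k\ge(\min_j\bar a_j)^N/N$. Hence $\Pi\le e^{CN}$.

It remains to prove $\Pi\le C\sqrt N$ in case (b), which also gives $G\ge c\sqrt N$. Here $\mathcal K=(\alpha/m)K_T$. Write $T=\alpha I+mJ$, where $J$ is row-stochastic with zero diagonal. Since $d\ge2$,

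$$J_{yz}\le\beta\,\bar p_z/\bar p_y,\qquad \beta\triangleq\max_{j\ge1}\bar a_j/m<1. \tag{22}$$

We will construct an approximate supersolution of (8).

**Step 1: Discounting.** We have $T^n=\sum_jb_n(j)J^j$ and $b_n(j)-b_{n+1}(j)=m[b_n(j)-b_n(j-1)]$. By unimodality,

$$\|e_x^{\mathsf T}T^n(I-T)\|_1\le C/\sqrt{n+1}. \tag{23}$$

Put

$$\lambda=1-N^{-5},\qquad S=\lambda T,\qquad s=\lambda\alpha,\qquad Q=\frac s{1-s}K_S.$$

Bound (23) also holds with $S$ in place of $T$, because $\lambda^n(1-\lambda)\le1/(n+1)$. Lemma 2 with $V=\mathbb 1\mathbb 1^{\mathsf T}$ gives $Q\mathbb 1\le\mathbb 1$.

Apply Lemma 3 with $\pi_0=e_x^{\mathsf T}T^{N^2}$. By (23), the terms with $n\ge N^2$ contribute at most $C/N$ to any row sum of $K_T$.

For $n<N^2$, corresponding rows of $T^n(I-T)$ and $S^n(I-S)$ have entries in $[-1,1]$ and differ by at most $(2n+1)N^{-5}$ in $\ell_1$. Their squared entries therefore differ by at most $2/N$ in total over these $n$. Also, $\alpha/m-s/(1-s)=O(N^{-5})$. It follows from (8) that

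$$u\le(1+C\Pi/N)\mathbb 1+Qu. \tag{24}$$

**Step 2: Deep and shallow states.** Let $L=\lceil\log(4N^5)/\log(1/\beta)\rceil$. For large $N$ we have $1-1/L>\max\{\beta,1/2\}$.

Call $z$ *rigid* if $J_{zz'}\ge1-1/L$ for some $z'$. This state $z'$ is unique, and we call it the successor of $z$. By (22),

$$\bar p_{z'}\ge(1-1/L)\beta^{-1}\bar p_z>\bar p_z. \tag{25}$$

Starting from $z_0=z$, follow successors $z_1,z_2,\dots$ for as long as they exist. These states are distinct by (25). Call $z$ *deep* if $z_0,\dots,z_{L-1}$ are all rigid, and *shallow* otherwise.

**Step 3: Deep states are visited only briefly.** Let $\Gamma=\sum_nS^n$, and let $z$ be deep. Since $(1-1/L)^L\ge1/4$, (25) gives $\bar p_{z_L}\ge N^5\bar p_z$. By (7),

$$\Gamma_{z_Lz}\le N^{-5}/(1-\lambda)=1.$$

Run the chain $T$ from $z$. Its initial stay has mean length $1/m$. With probability at least $1/4$, its first $L$ jumps are to $z_1,\dots,z_L$. Stop it when it reaches $z_L$ or first departs from this sequence. The strong Markov property and $\max_y\Gamma_{yz}=\Gamma_{zz}$ give

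$$\Gamma_{zz}\le1/m+1+\tfrac34\Gamma_{zz}.$$

Hence $\Gamma_{yz}\le C$ for all $y$. Since $S^n=S^n(I-S)\Gamma$, we obtain $S^n_{xz}\le C/\sqrt{n+1}$ for all $x$ and all deep $z$.

Let $f$ be the indicator vector of the deep states. Splitting the sum at $n=N$ gives

$$\sum_{n,z}f_z(S^n_{xz})^2\le\sum_{n<N}\frac C{\sqrt{n+1}}+\frac C{\sqrt N}\sum_zf_z\Gamma_{xz}\le C\sqrt N.$$

By (11)–(13), there is therefore a vector $v$ with

$$0\le v\le C\sqrt N\,\mathbb 1,\qquad Qv\le v-f. \tag{26}$$

**Step 4: The kernel $Q$ loses mass at shallow states.** Let $F$ and $\Delta$ be as in Appendix B for the choice $V=\mathbb 1\mathbb 1^{\mathsf T}$, with zero source term. By (11), $F_{zz}\ge0$ and $[Q\mathbb 1]_z\le1-\Delta_{zz}$. We claim that

$$\Delta_{zz}\ge cL^{-5/2}\qquad\text{for every shallow }z. \tag{27}$$

Suppose first that $z$ is not rigid. For $y\ne y'$, (20) and $|F|\le1/2$ give $F_{yy'}+sF_{y'y}\le(1-s)/2$. Adding the same inequality with $y$ and $y'$ exchanged, we get

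$$\frac{F_{yy'}+F_{y'y}}2\le\frac12-\frac s{1+s}.$$

Now substitute the first identity in (20) into the second:

$$(1+s)F_{zz}=s+\sum_{y\ne z}\sum_{y'}S_{zy}S_{zy'}F_{yy'}\le s+\frac{1-s}2-\frac{s\lambda^2m^2}{1+s}\sum_{y\ne y'}J_{zy}J_{zy'}.$$

The last sum is at least $1-\max_yJ_{zy}>1/L$. Thus $\Delta_{zz}\ge c/L$.

Suppose next that $z=z_0$ is rigid, and let $z_j$, $1\le j<L$, be the first non-rigid state in its sequence. By (21), $\Delta_{z_0z_0}\ge c\Delta_{z_0z_1}$.

Place a follower at $z_0$ and a leader at $z_1$. Let them take independent steps of $T$ in alternation, with the follower moving first. Record their state as (position of the next mover, position of the other). By the first inequality in (21), $\lambda^n$ times the value of $\Delta$ after $n$ moves is a nonnegative supermartingale until the first meeting time $\boldsymbol\tau$. Hence

$$\Delta_{z_0z_1}\ge\frac cL\,\mathbb E\big[\lambda^{\boldsymbol\tau};\ \text{the first meeting is at }z_j\big]. \tag{28}$$

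With probability at least $1/16$, the jump sequences of both walkers follow successors up to $z_j$. Let $\boldsymbol\tau_1,\boldsymbol\tau_2,\dots$ and $\boldsymbol\tau'_1,\boldsymbol\tau'_2,\dots$ be the holding times of the follower and the leader, each counted in that walker's own turns. They are i.i.d. geometric variables with mean $1/m$, independent of the jump sequences. Put

$$\boldsymbol Y_t=\sum_{l\le t}(\boldsymbol\tau_l-\boldsymbol\tau'_l).$$

The leader leaves $z_t$ before the follower arrives there exactly when $\boldsymbol Y_t>0$. So the first meeting is at $z_j$ if, in addition,

$$\boldsymbol Y_1,\dots,\boldsymbol Y_{j-1}>0,\qquad\boldsymbol Y_j=0. \tag{29}$$

Event (29) has probability at least $cj^{-3/2}$. This is clear for $j\le2$. For $j\ge3$, require the first increment to be $1$, the last to be $-1$, and the other $j-2$ to have nonnegative partial sums and total zero. Every sequence with total zero has a cyclic shift with nonnegative partial sums. The middle requirement therefore has probability at least $\mathbb P(\boldsymbol Y_{j-2}=0)/(j-2)$. Finally, the Chebyshev and Cauchy–Schwarz inequalities give

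$$\mathbb P(\boldsymbol Y_n=0)=\sum_t\mathbb P(\boldsymbol\tau_1+\dots+\boldsymbol\tau_n=t)^2\ge c/\sqrt n.$$

On the event just constructed, $\boldsymbol\tau\le2(\boldsymbol\tau_1+\dots+\boldsymbol\tau_j)$. The discount in (28) thus reduces its contribution by at most $2LN^{-5}/m$, which is negligible compared with $L^{-3/2}$. This proves (27).

**Step 5: Conclusion.** Let $\varphi=v+C_1L^{5/2}\mathbb 1$, with $C_1$ sufficiently large. By (26), (27), and $Q\mathbb 1\le\mathbb 1$, we have $Q\varphi\le\varphi-\mathbb 1$. Since $L=O(\log N)$, we also have $\varphi\le C\sqrt N\,\mathbb 1$.

Let $t=\max_xu_x/\varphi_x$. At a maximizing $x$, (24) gives

$$t\varphi_x\le1+C\Pi/N+t(\varphi_x-1).$$

Thus $t\le1+C\Pi/N$, and so $\Pi\le C\sqrt N+C\Pi/\sqrt N$. For large $N$ this implies $\Pi\le C\sqrt N$. ∎

## Appendix D: Proof of Theorem 2, Extremal Networks

If the rule is not proportional, label the ports so that $\boldsymbol a_1\ne(1-\boldsymbol a_0)\bar a_1/m$ with positive probability. In all cases put $r=\bar a_1/m<1$.

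Take $d$ hubs and further agents $0,1,\dots,N'$, where $N'=N-d-1$. Connect them as follows.

- At port 1, agent $k<N'$ listens to $k+1$, and agent $N'$ listens to $0$.
- At each port $j\ge2$, agents $0,\dots,N'$ listen to hub $j$.
- Each hub listens to agent $0$ and to the other $d-1$ hubs.

This network is strongly connected. Every agent gives hub 2 a mean weight of at least $\min_{j\ge0}\bar a_j$, so $\bar A$ mixes at a rate independent of $N$.

For $1\le k\le N'$, the only other agent that listens to $k$ is $k-1$. Hence

$$\bar p_k=r^k\bar p_0,\qquad T_{kk}=\alpha,\qquad T_{k,k-1}=m.$$

The Perron entry of hub $j\ge2$ is at least $\bar a_j\bar p_0$.

Let $1\le y,k\le N'$. Paths of the chain $T$ that have not visited $0$ contribute $b_n(y-k)$ to $T^n_{yk}$. By the strong Markov property and (7), the other paths contribute at most $r^k$.

For $1\le k<N'$, column $k$ of $\boldsymbol T$ has the entry $\boldsymbol a_0$ at $k$, the entry $\boldsymbol a_1/r$ at $k+1$, and entries of total size at most $Cr^k$ at the hubs. All these variables are bounded. Therefore, for $1\le k\le y<N'$ and every $n$,

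$$\mathrm{Var}\big([T^n\boldsymbol T]_{yk}\big)\ge\kappa_n(y-k)-Cr^k,\qquad \kappa_n(j)\triangleq\mathrm{Var}\Big(\boldsymbol a_0b_n(j)+\frac{\boldsymbol a_1}rb_n(j-1)\Big). \tag{30}$$

The sequence $\kappa_n$ is supported on $\{0,\dots,n+1\}$. Define

$$\Sigma_M=\sum_{n<M}\sum_j\kappa_n(j),\qquad \tilde u_t=\min_{t\le y<N'}u_y.$$

In (8), keep only the terms with $n<M$ and $y-M\le k\le y$. By (30),

$$\tilde u_{t+M}\ge1+(\Sigma_M-CM^2r^t)_+\,\tilde u_t\qquad(t\ge1,\ t+M<N'). \tag{31}$$

We also use the following identity, which comes from $b_{n+1}(j)=\alpha b_n(j)+mb_n(j-1)$:

$$\alpha m\sum_j\big(b_n(j)-b_n(j-1)\big)^2=\|b_n\|_2^2-\|b_{n+1}\|_2^2. \tag{32}$$

**Case (a).** For a proportional rule, $\boldsymbol a_1/r=1-\boldsymbol a_0$ and $\mathrm{Var}\,\boldsymbol a_0=\theta\alpha m$. By (32),

$$\sum_j\kappa_n(j)=\theta\big(\|b_n\|_2^2-\|b_{n+1}\|_2^2\big). \tag{33}$$

Thus $\Sigma_M\to\theta$. Given $\varepsilon>0$, choose $M$ large, then $t$ large, and iterate (31) a fixed number of times. This shows that $u_y\ge1/(1-\theta)-\varepsilon$ for all agents except a number that does not depend on $N$. Both limits in (a) follow.

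**Case (b).** By (33) with $\theta=1$, the total mass of $\kappa_n$ equals $\mathbb P(\boldsymbol X=n+1)$, where $\boldsymbol X$ is a positive integer variable with

$$\mathbb P(\boldsymbol X>n)=\|b_n\|_2^2\le C/\sqrt{n+1}.$$

In (8), keep the terms with $n<N$ and $t_0\le k\le y$. The errors from (30) add up to at most $CN^2r^{t_0}\Pi$. By Appendix C, this is at most $1/2$ for some $t_0=O(\log N)$. Hence

$$u_y\ge\frac12+\sum_{n<N}\sum_{j=0}^{y-t_0}\kappa_n(j)\,u_{y-j}\qquad(t_0\le y<N').$$

Iterate this inequality, and recall that $\kappa_n$ is supported on $\{0,\dots,n+1\}$. With $t=y-t_0$ and independent copies $\boldsymbol X_1,\boldsymbol X_2,\dots$ of $\boldsymbol X$, we get

$$u_y\ge\frac12\sum_{l\ge0}\mathbb P(\boldsymbol X_1+\dots+\boldsymbol X_l\le t).$$

By Markov's inequality,

$$\mathbb P(\boldsymbol X_1+\dots+\boldsymbol X_l>t)\le\frac{l\,\mathbb E\min\{\boldsymbol X,t+1\}}{t+1}\le\frac{Cl}{\sqrt{t+1}}.$$

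It follows that $u_y\ge c\sqrt{y-t_0+1}$. The remaining $O(\log N)$ agents have $u_k\ge1$. Therefore $\Pi\ge c\sqrt N$ and $G\le C\sqrt N$.

**Case (c).** The variable $\boldsymbol\zeta=\boldsymbol a_0+\boldsymbol a_1/r$ has mean one. By the choice of port 1, it is not almost surely equal to one, so $\mathrm{Var}\,\boldsymbol\zeta>0$. The variable that defines $\kappa_n(j)$ can be written as

$$\boldsymbol\zeta\,b_n(j-1)+\boldsymbol a_0\big(b_n(j)-b_n(j-1)\big).$$

Use $\mathrm{Var}(\boldsymbol x+\boldsymbol y)\ge\frac12\mathrm{Var}\,\boldsymbol x-\mathrm{Var}\,\boldsymbol y$, together with $\mathrm{Var}\,\boldsymbol a_0\le\alpha m$, identity (32), and $\|b_n\|_2^2\ge1/(n+1)$. This gives

$$\Sigma_M\ge\frac{\mathrm{Var}\,\boldsymbol\zeta}2\sum_{n<M}\frac1{n+1}-1\longrightarrow\infty.$$

Fix $M$ with $\Sigma_M\ge3$, and then $t_0$ with $CM^2r^{t_0}\le1$. Neither depends on $N$. By (31),

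$$u_y\ge2^{\lfloor(y-t_0)/M\rfloor}\qquad(t_0\le y<N').$$

Thus $\Pi\ge e^{cN}$ for large $N$, and $G\le t_0+d+1+2M$. ∎

## Appendix E: Proof of Theorem 3

Let $S=(1-q)I+qB$, so that $S\ge0$ and $\rho(S)<1$. Let $\alpha=\min_kS_{kk}=1-q+q\delta$, and let $\sigma^2$ be the vector of noise variances. The matrices $X_i=\mathbb E\boldsymbol x_i\boldsymbol x_i^{\mathsf T}$ satisfy

$$X_i=SX_{i-1}S^{\mathsf T}+\mathrm{diag}(\phi_i),\qquad \phi_i(z)=q\sigma_z^2+\frac{1-q}q\big[(I-S)X_{i-1}(I-S)^{\mathsf T}\big]_{zz}.$$

Suppose first that $\boldsymbol x_0=0$. The recursion preserves the positive semi-definite order. Hence $X_i$ is nondecreasing in that order, and $\phi_i$ is nondecreasing entrywise. Both $X_{i-1}$ and $X_i$ are therefore dominated by $\sum_nS^n\mathrm{diag}(\phi_i)(S^n)^{\mathsf T}$ in the positive semi-definite order.

Fix $k$ and put $g_z=\sum_n(S^n_{kz})^2$. Then

$$\phi_i\le q\sigma^2+\frac{1-q}qK_S\phi_i,\qquad [X_i]_{kk}\le g^{\mathsf T}\phi_i. \tag{34}$$

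Apply Lemma 2 to $S^{\mathsf T}$, with $f=e_k$ and the choice (12). Since $K_{S^{\mathsf T}}=K_S^{\mathsf T}$, we obtain a vector $v$ with

$$(1+\alpha)g\le v\le2g,\qquad v^{\mathsf T}K_S\le\frac{1-\alpha}\alpha\,v^{\mathsf T}.$$

Multiply the first inequality in (34) by $v^{\mathsf T}$. Since $\frac{(1-q)(1-\alpha)}{q\alpha}=1-\frac\delta\alpha$, this gives $v^{\mathsf T}\phi_i\le(\alpha/\delta)\,q\,v^{\mathsf T}\sigma^2$. Hence

$$[X_i]_{kk}\le\frac{2\alpha}{(1+\alpha)\delta}\,q\,g^{\mathsf T}\sigma^2\le\frac q\delta\,g^{\mathsf T}\sigma^2. \tag{35}$$

Next, $S^n=\sum_j\binom njq^j(1-q)^{n-j}B^j$, and $\sum_{n\ge j}\binom njq^j(1-q)^{n-j}=1/q$. Jensen's inequality therefore gives $qg_z\le\sum_j(B^j_{kz})^2$. Thus

$$q\,g^{\mathsf T}\sigma^2\le\sum_{j,z}(B^j_{kz})^2\sigma_z^2=\mathrm{MSD}_k(1).$$

Together with (35) and monotonicity, this proves the theorem for $\boldsymbol x_0=0$.

Finally, let $\mathcal L$ be the linear part of the recursion for $X_i$. Taking $\sigma^2=\mathbb 1$ in (35) shows that $\sum_n\mathcal L^n(I)$ converges. Since $\mathcal L$ preserves the positive semi-definite order, $\mathcal L^n(X_0)\to0$ for every initial state. The limit therefore does not depend on the initial state. ∎
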